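# THE SPEED LIMIT OF SHORTCUT ESCAPE: THE OPTIMAL TRANSPORT EXPONENT FOR ONE-PASS, BOUNDED-MEMORY LEARNING OF A NON-GAUSSIAN CORE FEATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a fraction $q$ of training examples contradicts a shortcut, simple models of recovery predict a delay proportional to $1/q$. Could another architecture, loss, or optimizer do better? We answer this for a $d$-dimensional task with a linear shortcut and a linear core feature. The noise is Gaussian except along the core. There it has a smooth likelihood ratio, bounded above and below, and first departs from the Gaussian at moment $k\ge3$. We consider all one-pass learners that read batches of at most $d^{2/3}$ examples and keep $S$ bits between batches, where $Cd\log d\le S\le qd^{4/3}$. For small $q$ and a sufficiently salient shortcut, the optimal escape time is $\Theta(d\,q^{-(k-2)/(k-1)})$ examples. The lower bound allows arbitrary update rules and uses no complexity assumption. Stochastic gradient training of one unit with an auxiliary objective attains it. For a skewed core, escape therefore takes order $d/\sqrt q$ examples, whereas reweighted linear training needs order $d/(q\log d)$.

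## 1 INTRODUCTION

A model that relies on a spurious cue fails when the cue and the task disagree (Geirhos et al., 2020). Training data usually contain a few such disagreements, so continued training may repair the model. The practical value of this repair depends on how long it takes.

Anonymous (2027) study this delay in *Shortcut Lock-In*. They write it as a budget divided by a rate, and they distinguish the frequency $q$ of conflict examples from the progress that those examples produce. Their Corollary 1 introduces a *transport exponent* $\alpha$: a rate of order $q^{1-\alpha}$ gives a delay of order $q^{-(1-\alpha)}$. Their solvable two-route model corresponds to $\alpha=0$, while their experiments find very different recovery times across architectures. The account leaves open which exponents can occur.

Other analyses of shortcut dynamics also fix a model and an optimizer (Qiu et al., 2024; LaBonte & Muthukumar, 2026). They cannot tell whether slow recovery is a defect of the design or a property of the evidence. We therefore ask: *over all ways of training online, how fast can a shortcut be escaped?*

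We make three contributions, all for the task and learner class of Section 2.

1. **We determine the optimal transport exponent.** For one-pass learners with between $Cd\log d$ and $qd^{4/3}$ bits of state, we find the optimal escape time up to constant factors. For a salient shortcut, $\alpha=1/(k-1)$ (Section 2).
2. **We prove a budget–rate inequality for every update rule.** It accounts separately for conflict examples, aligned examples, and memory. Its main ingredient bounds the Fisher information that survives compression when the compressor does not know the core direction (Section 3).
3. **We attain the limit with stochastic gradient training.** Conflict examples create a weak overlap with the core, and aligned examples amplify it. Reweighting a linear predictor cannot do this (Section 4).

## 2 Conflict Frequency Does Not Determine the Escape Time

We first fix a task and a class of learners, then state the optimal escape time.

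### 2.1 A Task with an Unknown Shortcut Carrier

A task is a pair of unknown orthogonal unit vectors in $\mathbb R^d$, the core $u$ and the carrier $e$. The label $y$ is a uniform sign. The cue $z$ equals $y$ with probability $\rho=1-q$ and equals $-y$ otherwise. The input is

$$x=y(\mu+\xi)\,u+z\beta\,e+g_\perp,\qquad \xi\sim\nu,\quad g_\perp\sim N(0,I-uu^\top),\tag{1}$$

where $y,yz,\xi,g_\perp$ are independent. An example is *aligned* if $z=y$ and is a *conflict* example otherwise. The core strength $\mu\ge2$ is fixed, and $\beta$ is the salience of the shortcut. This is a version of the linear model of Sagawa et al. (2020), with unknown directions and non-Gaussian variation in the core.

**The core distribution.** Let $\gamma$ be standard Gaussian measure. We fix a non-Gaussian law $\nu$ with mean zero and variance one. We assume that $L=d\nu/d\gamma$ is continuously differentiable and that, for some $\Lambda$,

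$$\Lambda^{-1}\le L\le\Lambda,\qquad |L'|\le\Lambda.\tag{2}$$

Let $k\ge3$ be the first order at which the moments of $\nu$ and $\gamma$ differ. Any skewed $\nu$ has $k=3$. One example is $L(r)=1+\frac12(\sin2r-2e^{-3/2}\sin r)$. Throughout, $c$ and $C$ are positive constants depending only on $\mu$ and $\nu$, and $d$ is sufficiently large.

**Escape.** A classifier *escapes* if its error is at most $1/4$ on aligned inputs and at most $1/4$ on conflict inputs. By Cantelli's inequality, the core classifier $\operatorname{sign}\langle u,x\rangle$ has error at most $1/5$ on both.

### 2.2 One Class Covers Architectures, Losses, and Optimizers

An *$S$-bit online learner* reads fresh examples $(x,y,z)$ in batches of a fixed size, at most $d^{2/3}$. After each batch it keeps a state of $S$ bits. The new state is an arbitrary measurable function of the old state, the batch, the time, and a free random string. The final state and the random string determine an arbitrary classifier. The learner knows $\mu,\nu,q$, and $\beta$.

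For a network, $S$ counts the bits in the trainable weights and the optimizer state. Depth, attention, auxiliary losses, and computation per step are unrestricted. Frozen components that do not depend on $(u,e)$ are free.

Let $T^\star_S$ be the least number of examples with which some $S$-bit online learner escapes, with probability at least $2/3$, on every task.

### 2.3 The Optimal Exponent Is $1/(k-1)$

Our main result, Theorem 3, assumes

$$q\le c,\qquad C\le\beta\le d,\qquad Cd\log d\le S\le q\,d^{4/3},\tag{3}$$

and concludes that

$$\boxed{\;T^\star_S=\Theta\Big(d\,\min\big\{q^{-\frac{k-2}{k-1}},\ \beta^{2(k-2)}\big\}\Big).\;}\tag{4}$$

The implied constants depend only on $\mu$ and $\nu$. Condition (3) describes a high-dimensional regime, since it forces $q\ge Cd^{-1/3}\log d$.

For a salient shortcut, $\beta\ge q^{-1/(2k-2)}$, the escape time is of order $d\,q^{-(1-\alpha)}$ with $\alpha=1/(k-1)$. An optimal learner sees only order $d\,q^{1/(k-1)}$ conflict examples. For a fainter shortcut, the order of the optimal time does not depend on $q$.

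> **Finding 1. The data set the best exponent**
>
> Under (3), the optimal escape time is governed by the first non-Gaussian moment of the core. Increasing the state from $Cd\log d$ to $qd^{4/3}$ bits gains at most a constant factor.

## 3 An Information-Transport Account of the Speed Limit

A decision gap depends on the architecture, so it cannot measure progress for all learners at once. We use information about the core direction instead.

### 3.1 Escape Requires an Information Budget

Let $S\ge d$, and let $t$ satisfy $\max\{d^{-1/6},\mu^2/\beta^2\}\le t\le c$. Theorem 1 shows that every $S$-bit online learner has a task on which, after $N$ examples,

$$\Pr(\text{escape})\le C\,\frac{N\,\big(q+t^{k-1}+S\,d^{-4/3}\big)}{d\,t}+Cd^{-1/6}.\tag{5}$$

The denominator is a budget: the learner must collect $dt$ nats before it can escape. The numerator contains three rates that apply until then. Conflict examples supply order $q$ nats per example read. Aligned examples, interpreted using what is already known, supply order $t^{k-1}$. Whatever else the state retains supplies order $Sd^{-4/3}$.

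The first two rates balance at $t=q^{1/(k-1)}$. This choice gives the exponent in (4).

### 3.2 Aligned Evidence Is Plentiful but Hard to Keep

An aligned example carries Fisher information of order $d$ about $u$, as a conflict example does. To add this evidence across examples, however, the learner must weight each input by a nonlinear function of $\langle u,x\rangle$. It cannot evaluate that function without knowing $u$.

Lemma 2 makes the obstruction quantitative. We split each weight into a part that the learner's knowledge can predict and a remainder. The predictable part has variance $O(t^{k-1})$. The remainders are nearly uncorrelated across examples, even given all the examples, so a short summary captures little of them.

> **Insight 1. Knowledge of the core makes aligned evidence usable**
>
> The amount that a bounded-memory learner can extract from aligned examples is limited by what it already knows. Conflict examples matter because their evidence can be added up from the start.

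## 4 Aligned Examples Can Finish What Conflict Examples Start

We now give a training rule that attains the limit and compare it with two other kinds of learner.

### 4.1 A Constant-Step Rule Attains the Limit

Write $V=yx$ and $b=yz$. Then $V=\mu u+b\beta e+\varepsilon$, where $\varepsilon$ has density $L(\langle u,\cdot\rangle)$ with respect to $\gamma$.

Training starts from $w_0$, the normalized mean of $O(d)$ aligned vectors $V$. For large $\beta$, this predictor follows the shortcut. Each later step reads three examples. If all are aligned, the combination $\zeta=(V_1+V_2-2V_3)/\sqrt6$ cancels their common mean. With $\mathrm{He}_k$ the monic Hermite polynomial, additivity of cumulants gives

$$\kappa:=\mathbb E\,\mathrm{He}_k(\langle u,\zeta\rangle)=\frac{2+(-2)^k}{6^{k/2}}\,\mathbb E\,\mathrm{He}_k(\xi)\ne0.$$

The update uses

$$Y=\begin{cases}\operatorname{sign}(\kappa)\,\mathrm{He}_{k-1}(\langle w,\zeta\rangle)\,\zeta,& b_1=b_2=b_3=1,\\ q^{-1/2}(V_1+V_2),& b_1=-1,\ b_2=1,\\ 0,&\text{otherwise,}\end{cases}$$

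and sets

$$Z=Y-\langle Y,w\rangle w,\qquad w^+=\frac{w+\eta Z}{\|w+\eta Z\|}.\tag{6}$$

This is stochastic gradient ascent on the sphere. The objective combines a balanced margin with a non-Gaussianity term. The weight $q^{-1/2}$ gives the two terms comparable gradient noise.

The overlap $a=\langle w,u\rangle$ obeys

$$\mathbb E[a^+-a]=\eta(1-a^2)\big(\rho^3|\kappa|\,a^{k-1}+2\mu\rho\sqrt q\big)+O\big(\eta^2d|a|+\eta^3d/\sqrt q\big).\tag{7}$$

Conflict examples drive $a^2$ up to order $q^{1/(k-1)}$, after which aligned examples dominate. This is the same scale as the bottleneck in (5). At the end, a constant number of conflict examples calibrates one coefficient and removes the remaining shortcut weight (Theorem 2).

### 4.2 Reweighting Alone Does Not Improve the Exponent

Train a linear predictor from zero by gradient descent or SGD on a nonincreasing margin loss. For any nonnegative example weights and step sizes, the result is a nonnegative combination of the vectors $y_ix_i$. This covers ordinary training, importance weighting, subsampling, and adaptive group weights.

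Proposition 1 shows that, when $\beta\ge C\sqrt{\log d}$, no such combination escapes with $o(d/(q\log d))$ examples. At the other extreme, Proposition 2 shows that unlimited memory and computation need only $O(d)$ examples. Some restriction on the learner is therefore necessary for (4).

Table 1: **The same data support three recovery speeds.** The entries assume (3) and $\beta\ge\max\{q^{-1/(2k-2)},C\sqrt{\log d}\}$.

| Learner | Examples to escape | Skewed core ($k=3$) |
|---|---|---|
| Reweighted linear training | $\Omega(d/(q\log d))$ | $\Omega(d/(q\log d))$ |
| Best $S$-bit online learner | $\Theta(d\,q^{-(k-2)/(k-1)})$ | $\Theta(d/\sqrt q)$ |
| Unlimited memory and computation | $O(d)$ | $O(d)$ |

> **Finding 2. Fast recovery uses the examples that agree with the shortcut**
>
> The optimal rule keeps learning from aligned examples after it classifies them correctly.

## 5 Discussion and Conclusion

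For the task studied here, the transport exponent has an exact optimum over bounded-memory online learners. It lies strictly between the value $0$ of the two-route model and the value $1$ at which rarity would cost nothing. A particular architecture may fall short of it, but no learner in the class exceeds it.

**Limitations and future work.** The lower bound concerns one pass over the data and uses (2). It does not settle memory larger than $qd^{4/3}$ or conflict rates below about $d^{-1/3}$. The optimal rule uses an auxiliary objective, and we do not know whether a nonlinear network trained by plain cross-entropy reaches the same exponent. The results do not rank the architectures compared by Anonymous (2027).

## A Technical Details

### A.1 Related Work

**Recovery under rare conflict evidence.** The question, the transport exponent, and the budget–rate viewpoint come from Anonymous (2027). Qiu et al. (2024) show that a fitted shortcut scales the core gradient by $4\rho q$. Bachoc et al. (2025) bound the duration of gradient-flow training under group imbalance. LaBonte & Muthukumar (2026) prove shortcut dominance for SGD on XOR. These results concern specified training procedures, whereas (4) optimizes over procedures.

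**Minority data as the bottleneck.** Chatterji et al. (2022) prove that the minority count controls minimax risk in nonparametric settings, and they note that improvement requires additional structure. We quantify the gain from one such structure. Proposition 1 is close in spirit to the memorization argument of Sagawa et al. (2020).

**Weak seeds and higher moments.** Searching for a non-Gaussian direction is classical (Blanchard et al., 2006). The idea of amplifying a weak seed is also known. Montanari & Richard (2014) analyze it for power iteration and message passing in tensor PCA. Bardone & Goldt (2024) show that low-order correlations accelerate SGD on higher cumulants. Azar & Nadler (2024) obtain a semi-supervised gain for sparse mixtures, with hardness conditional on the low-degree conjecture. Our SGD proof follows the drift–martingale method of Ben Arous et al. (2021). The principal addition is an unconditional lower bound that matches the amplified rate up to constants.

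**Memory and information.** Dudeja & Hsu (2024) prove memory–sample trade-offs for non-Gaussian component analysis without a rare informative group. Stopping a computation when it learns too much comes from Raz (2017). Rajaraman et al. (2024) bound information growth in terms of current information. We also use the log-Sobolev comparison of Aras et al. (2019), the Fisher-information viewpoint of Barnes et al. (2020), and Maurey's sampling method (Pisier, 1981). The general bound of Barnes et al. gives $O(nS)$ for an $S$-bit summary of $n$ examples, which cannot detect any dependence on $q$. Lemma 2 improves it by using the compressor's ignorance of $u$.

### A.2 Standard Tools

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^{d-1}$, and let $A_r$ be the closed $r$-neighborhood of $A$.

- **(T1)** For closed $A$, $\sigma(A)(1-\sigma(A_r))\le4e^{-cdr^2}$ (Ledoux, 2001).
- **(T2)** If $\Pi(A)\le\sigma(A_r)+\epsilon$ for all closed $A$, then $\Pi$ and $\sigma$ have a coupling whose distance exceeds $r$ with probability at most $\epsilon$ (Strassen, 1965).
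- **(T3)** Every Lipschitz probability density $f$ satisfies $\int f\log f\,d\sigma\le(C/d)\int\|\nabla f\|^2/f\,d\sigma$ (Ledoux, 2001).
- **(T4)** The mean of a law $P$ has squared norm at most $2\,\mathrm{KL}(P\|\gamma)$. Also, $\mathrm{KL}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$ for every event $A$.

Let $h_j$ be the orthonormal Hermite polynomials, and write $L=1+\sum_{j\ge k}c_jh_j$. For $\|\delta\|\le1$, define

$$M_\delta(x)=\int L'\big(\langle\delta,x\rangle+\sqrt{1-\|\delta\|^2}\,r\big)\,d\gamma(r).$$

Then $|M_\delta|\le\Lambda$, $M_0=0$, and $M_u(x)=L'(\langle u,x\rangle)$. For $\delta\neq0$, Mehler's formula gives
$$M_\delta(x)=\sum_{j\ge k}\sqrt j\,c_j\|\delta\|^{j-1}h_{j-1}(\langle\delta,x\rangle/\|\delta\|).$$
Since $k\ge3$,

$$\int M_\delta(x)\,x\,d\gamma=0,\qquad\int M_\delta M_{\delta'}\,d\gamma=\Gamma(\langle\delta,\delta'\rangle),\qquad\Gamma(r):=\sum_{j\ge k}jc_j^2r^{j-1}.\tag{8}$$

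Because $\sum_j jc_j^2\le\Lambda^2$, we have $|\Gamma(r)|\le\Lambda^2|r|^{k-1}$ on $[-1,1]$. The derivatives $\Gamma'$ and $\Gamma''$ are bounded on $[-\frac12,\frac12]$.

## B Proofs

### B.1 A Family of Tasks with the Same Aligned Mean

In B.1–B.3, assume $S\ge d$ and $\max\{d^{-1/6},\mu^2/\beta^2\}\le t\le c$. Set

$$K=dt\ge d^{5/6},\qquad B=\lceil d^{2/3}\rceil.$$

Fix a unit vector $e_0$, and put $R=\sqrt{\mu^2+\beta^2}$ and $\tau=\mu/R\le\sqrt t$. Draw $v\sim\sigma$ on the unit sphere of $e_0^\perp$, and define

$$u=\tau e_0+\sqrt{1-\tau^2}\,v,\qquad e=(Re_0-\mu u)/\beta.$$

These are orthogonal unit vectors, and $\mu u+\beta e=Re_0$.

The vector $X=V-bRe_0$ equals $\varepsilon$ on aligned examples and $2\mu u+\varepsilon$ on conflict examples. Its densities with respect to $\gamma$ are therefore $L(\langle u,\cdot\rangle)$ and $L_c(\langle u,\cdot\rangle)$, where

$$L_c(r)=L(r-2\mu)\,e^{2\mu r-2\mu^2}.$$

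Both $L$ and $L_c$ have bounded logarithmic derivative. Hence one example has Fisher information at most $Cd$. Here *Fisher information* means the expected squared norm of the score, and the score is the spherical gradient of the log-likelihood in $v$.

**Lemma 1 (Posteriors of bounded density).** *Let $\Pi$ have density at most $e^H$ with respect to $\sigma$, where $H\ge\sqrt d$.*

*(a) There is a coupling of $v\sim\Pi$ and $g\sim\sigma$ with $\Pr(\|v-g\|>C\sqrt{H/d})\le e^{-H}$.*

*(b) For independent $v,v'\sim\Pi$ and any fixed $w$ with $\|w\|\le1$,*
$$\mathbb E\langle v,v'\rangle^2\le C(H/d)^2,\qquad\mathbb E\langle w,v\rangle^4\le C(H/d)^2.$$

*Proof.* If $\Pi(A)>e^{-H}$, then $\sigma(A)\ge e^{-2H}$. By (T1), $\sigma(A_r)\ge1-e^{-H}$ for $r=C\sqrt{H/d}$. Thus $\Pi(A)\le\sigma(A_r)+e^{-H}$ for all closed $A$, and (T2) gives (a).

For (b), take two independent copies of the coupling and write
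$$\langle v,v'\rangle=\langle v,g'\rangle+\langle g,v'-g'\rangle+\langle v-g,v'-g'\rangle.$$
Each of the first two terms pairs a uniform vector with an independent bounded vector, so its second moment is at most $C/d\le C(H/d)^2$. Part (a) bounds the third term. The last claim follows in the same way from $\langle w,v\rangle=\langle w,g\rangle+\langle w,v-g\rangle$. □

**Corollary 1 (A classifier escapes on few tasks).** *For any fixed classifier $f$, the set of $v$ on which $f$ escapes has $\sigma$-measure less than $e^{-K}$.*

*Proof.* We have $x=z(Re_0+bX)$ and $y=zb$. Put $F(X)=\mathbb E_z[zf(z(Re_0+X))]$, so that $|F|\le1$, and put $D(r)=L(r)-L_c(-r)$. If $f$ escapes, then
$$1\le\mathbb E[yf(x)\mid b=1]+\mathbb E[yf(x)\mid b=-1]=\int F(X)\,D(\langle u,X\rangle)\,d\gamma.$$

Suppose the escape set has measure at least $e^{-K}$, and let $\Pi$ be $\sigma$ conditioned on it. The function $D\in L^2(\gamma)$ has mean zero. Let $D_j$ be its Hermite coefficients. Averaging over $\Pi$ and applying Cauchy–Schwarz and Lemma 1 gives
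$$1\le\mathbb E_{\Pi\otimes\Pi}\sum_{j\ge1}D_j^2\langle u,u'\rangle^j\le C\,\mathbb E|\langle u,u'\rangle|\le C\big(\tau^2+\mathbb E|\langle v,v'\rangle|\big)\le Ct.$$
This is impossible for $t\le c$. □

### B.2 Fisher Information after Compression

**Lemma 2 (Compression of aligned examples).** *Let $v$ have density at most $e^{3K}$ with respect to $\sigma$. Given $v$, let $\mathbf X$ have $n\le2B$ independent aligned rows $X_1,\dots,X_n$. Let $W$ be a function of $\mathbf X$ with at most $2^S$ values. Then*
$$J:=\mathbb E\|\nabla_v\log\Pr(W\mid v)\|^2\le C\big(n\,d\,t^{k-1}+S\,d^{1/3}\big).\tag{9}$$

*Proof.* Write $\phi=\phi(v,W)=\nabla_v\log\Pr(W\mid v)$. Differentiating under the integral shows that $\phi$ is the conditional expectation of the score of $\mathbf X$ given $(v,W)$. In particular, $J\le Cnd$ is finite. Since $\phi$ is tangent to the sphere,

$$J=\sqrt{1-\tau^2}\;\mathbb E\sum_{i}\frac{M_u(X_i)}{L(\langle u,X_i\rangle)}\,\langle X_i,\phi\rangle.\tag{10}$$

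**Step 1: splitting the score.** Couple $v$ with a uniform $g$ by Lemma 1(a), taking $H=3K$ and making $g$ independent of $\mathbf X$ given $v$. Write $\theta=(v,g)$. Call $\theta$ *good* if the distance bound of that lemma holds. Set $\delta=u-g$ for good $\theta$, and $\delta=0$ otherwise. Since $\|u-v\|\le2\tau$, we always have $\|\delta\|\le C\sqrt t\le1/8$.

Split the weight in (10) as $\chi_i+\omega_i$, where
$$\chi_i=\frac{M_\delta(X_i)}{L(\langle u,X_i\rangle)},\qquad\omega_i=\frac{U_\theta(X_i)}{L(\langle u,X_i\rangle)},\qquad U_\theta=M_u-M_\delta.$$
Note that $|\omega_i|\le C_0:=2\Lambda^2$.

Given $\theta$, the vectors $\chi_iX_i$ are independent, and by (8) they are centered. The bounded function $M_\delta$ depends on one Gaussian coordinate. Therefore
$$\mathbb E\big[\|\chi_iX_i\|^2\mid\theta\big]\le\Lambda\int M_\delta^2\|x\|^2d\gamma\le\Lambda\big(d\,\Gamma(\|\delta\|^2)+\Lambda^2\big).$$
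By Cauchy–Schwarz,
$$\Big|\mathbb E\sum_i\chi_i\langle X_i,\phi\rangle\Big|\le C\sqrt{n(dt^{k-1}+1)\,J}.\tag{11}$$

**Step 2: the remainders are nearly uncorrelated.** Define the $n\times n$ matrix $G=\mathbb E[\omega\omega^\top\mid\mathbf X]$. We claim that
$$\mathbb E\|G\|_{\rm op}\le Cd^{1/3}.\tag{12}$$

Fix $i\ne j$ and condition on all other rows. Let $\Pi'$ be the resulting posterior of $\theta$. The conditional density of $(X_i,X_j)$ with respect to Gaussian measure is
$$p_{ij}=\mathbb E_{\Pi'}\big[L(\langle u,X_i\rangle)L(\langle u,X_j\rangle)\big]\ge\Lambda^{-2}.$$
Bayes' rule gives $G_{ij}=\mathbb E_{\Pi'}[U_\theta(X_i)U_\theta(X_j)]/p_{ij}$. Hence
$$\mathbb E[G_{ij}^2\mid\text{other rows}]\le\Lambda^2\,\mathbb E_{\theta,\theta'\sim\Pi'}\Big(\int U_\theta U_{\theta'}\,d\gamma\Big)^2,\tag{13}$$
with $\theta$ and $\theta'$ independent.

Suppose both are good, so that $u=g+\delta$ and $u'=g'+\delta'$. Put
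$$r_0=\langle\delta,\delta'\rangle,\quad r_1=\langle g,\delta'\rangle,\quad r_2=\langle\delta,g'\rangle,\quad r_3=\langle g,g'\rangle.$$
By (8), the integral in (13) equals
$$\Gamma(r_0+r_1+r_2+r_3)-\Gamma(r_0+r_1)-\Gamma(r_0+r_2)+\Gamma(r_0).$$
Its absolute value is at most $C(|r_3|+|r_1r_2|)$. To see this, note that $|r_0|,|r_1|,|r_2|\le1/8$. If $|r_3|\le1/8$, use the bounds on $\Gamma'$ and $\Gamma''$. Otherwise use the boundedness of $\Gamma$.

By (2), $\Pi'$ has density at most $\Lambda^{2n}\le e^{CB}$ with respect to the law of $\theta$. Under $\Pi'$, the vector $g$ therefore has density at most $e^{CB}$ with respect to $\sigma$. Lemma 1(b) with $H=CB$ gives
$$\mathbb Er_3^2,\quad\mathbb Er_1^4,\quad\mathbb Er_2^4\ \le\ Cd^{-2/3}.$$
Also, $\theta$ fails to be good with $\Pi'$-probability at most $e^{CB-3K}\le e^{-K}$, and the integral in (13) is always bounded. Thus $\mathbb EG_{ij}^2\le Cd^{-2/3}$.

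The diagonal entries are bounded, so $\mathbb E\|G\|_F^2\le C(n+n^2d^{-2/3})\le Cd^{2/3}$. This proves (12).

**Step 3: sampling the test matrix.** Because $W$ is a function of $\mathbf X$,
$$\mathbb E\sum_i\omega_i\langle X_i,\phi\rangle=\mathbb E\langle\mathbf X,\bar A\rangle,\qquad\bar A:=\mathbb E[\omega\phi^\top\mid\mathbf X].$$
Put $J_{\mathbf X}=\mathbb E[\|\phi\|^2\mid\mathbf X]$. Cauchy–Schwarz, applied to each column of $\bar A$, gives $\|\bar A\|_F^2\le\|G\|_{\rm op}J_{\mathbf X}$.

We replace $\bar A$ by an unbiased estimate that reveals little about $\mathbf X$. Let $\lambda=\lceil d^{1/3}\rceil$. Given $\mathbf X$, draw $\theta_1,\dots,\theta_\lambda$ independently from the posterior of $\theta$. Then draw independent signs $s_{li}$ with means $\omega_i(\theta_l)/C_0$, and set
$$A=\frac{C_0}{\lambda}\sum_{l=1}^\lambda s_l\,\phi(v_l,W)^\top,\qquad s_l=(s_{l1},\dots,s_{ln})^\top.$$
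Then $\mathbb E[A\mid\mathbf X]=\bar A$ and $\mathbb E\|A\|_F^2\le C_0^2nJ$. Conditional independence also gives
$$\mathbb E[\|A\|_F^2\mid\mathbf X]\le\big(\|G\|_{\rm op}+C_0^2n/\lambda\big)J_{\mathbf X}.$$
Take square roots and apply Cauchy–Schwarz and (12):
$$\mathbb E\|A\|_F\le C\sqrt{d^{1/3}J}.\tag{14}$$

**Step 4: the sampled matrix depends on a short message.** The matrix $A$ is a function of $\mathfrak m=(W,\theta_1,\dots,\theta_\lambda,s)$. Define a reference law for $\mathfrak m$ with independent components: $W$ and the signs are uniform, and each $\theta_l$ has the law of $\theta$.

With respect to Gaussian measure times this reference law, $(\mathbf X,\mathfrak m)$ has density at most
$$\Lambda^n\cdot2^S\cdot\Lambda^{2n\lambda}\cdot2^{n\lambda}\le e^{CS},$$
because $n\lambda\le Cd\le CS$. Let $p$ be the density of $\mathfrak m$ with respect to the reference law, and put $\Xi=(-\log p(\mathfrak m))_+$. Then $\Pr(\Xi>r)\le e^{-r}$ for $r>0$.

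The conditional density of $\mathbf X$ given $\mathfrak m$ is at most $e^{CS+\Xi}$. By (T4), $\|\mathbb E[\mathbf X\mid\mathfrak m]\|_F^2\le2(CS+\Xi)$. Hence
$$\begin{aligned}|\mathbb E\langle\mathbf X,\bar A\rangle|&=\big|\mathbb E\langle\mathbb E[\mathbf X\mid\mathfrak m],A\rangle\big|\\&\le C\sqrt S\;\mathbb E\|A\|_F+C\big(\mathbb E[\Xi\mathbf 1_{\Xi>S}]\;\mathbb E\|A\|_F^2\big)^{1/2}\\&\le C\sqrt{Sd^{1/3}J}.\end{aligned}\tag{15}$$
The last step uses (14) and $n(S+1)e^{-S}\le1$.

Substitute (11) and (15) into (10) and solve for $J$. Since $n\le Sd^{1/3}$, this gives (9). □

### B.3 The Budget–Rate Inequality

**Theorem 1 (Lower bound for every update rule).** *Assume (2), $S\ge d$, and $\max\{d^{-1/6},\mu^2/\beta^2\}\le t\le c$. For every $S$-bit online learner that reads $N$ examples, Eq. 5 holds on some task.*

*Proof.* We bound the escape probability averaged over the tasks of B.1. We may assume $NSd^{-4/3}\le K$, since (5) is trivial otherwise.

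Group consecutive batches into blocks of between $B$ and $2B$ examples, apart from a last block with fewer than $B$. There are at most $N/B+1\le K^2$ blocks.

**The transcript.** We build a transcript alongside the run. It begins with the random string, all labels and cues, and the vectors $X$ of all conflict examples. At any stage, let $e^{\ell(v)}$ be the posterior density of $v$ given the transcript so far. For each block, do the following.

1. Put $\vartheta=\min\{\pi/2,(\ell(v)/K-1)_+\}$, evaluated at the true $v$. Using fresh randomness, append a test bit that says *continue* with probability $\cos^2\vartheta$ and *stop* otherwise.
2. End the transcript if the bit says *stop*. Also end it if *continue* had probability below $1/2$ given only the preceding transcript.
3. Otherwise, append the learner's state after the block.

The learner's actual run is unaffected. Since $\cos\vartheta=0$ when $\ell\ge(1+\pi/2)K$, the posterior density on entering item 3 is at most $2e^{(1+\pi/2)K}\le e^{3K}$.

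Given $v$ and the transcript, the aligned vectors in the block are fresh. The next state is a function of these vectors and the transcript. Lemma 2 therefore applies conditionally on the transcript.

**Its Fisher information.** By induction, the likelihood of the transcript is Lipschitz in $v$. Here we use that $\vartheta$ is a Lipschitz function of $e^\ell$. The score of the transcript is $\nabla\ell$. It is a sum of increments, each centered given $v$ and the earlier transcript, so their second moments add.

- The initial part contributes at most $CqNd$.
- A test bit contributes at most $4\,\mathbb E\|\nabla\vartheta\|^2\le4K^{-2}\,\mathbb E\|\nabla\ell\|^2$. It thus multiplies the running total by at most $1+4/K^2$.
- Each full block contributes at most $C(Bdt^{k-1}+Sd^{1/3})$, by Lemma 2.
- The last block contributes at most $CBd$, the Fisher information of its raw examples.

All the tests together cost a factor of at most $e^4$. Let $I$ be the mutual information between $v$ and the final transcript. Applying (T3) to each final posterior and averaging gives
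$$I\le C\big[N(q+t^{k-1}+Sd^{-4/3})+B\big].\tag{16}$$

**From information to escape.** Let $\mathcal A$ be the event that $\ell(v)\ge K$ at some test, or that the transcript is complete and its classifier escapes. Let $P$ be the joint law of $v$ and the transcript, and let $Q$ be the product of its marginals.

Under $Q$, the successive values of $e^{\ell(v)}$ form a nonnegative martingale of mean one. The maximal inequality and Corollary 1 give $Q(\mathcal A)\le2e^{-K}$. By (T4),
$$P(\mathcal A)\le\frac{I+\log2}{K-\log2}.$$

A *stop* bit can occur only on $\mathcal A$. At a test where *continue* has conditional probability below $1/2$, it is less likely than *stop*. Summing over tests, the transcript ends early with probability at most $2P(\mathcal A)$. The actual learner therefore escapes with probability at most $3P(\mathcal A)$. Now use (16), $K=dt$, and $B/K\le2d^{-1/6}$. □

### B.4 The Matching Training Rule

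**Lemma 3 (Amplification).** *Let $d^{-1/3}\le q\le1/2$, and fix $0<\delta_0\le1/4$. Suppose $\langle w_0,u\rangle\ge\underline a\ge0$, and put $a_*=\max\{\underline a,q^{1/(2k-2)}\}$. There are constants $c_1,C_1$, depending also on $\delta_0$, such that the rule (6) with*
$$\eta=c_1a_*^{k-2}/d,\qquad n=\lceil C_1d\,a_*^{-2(k-2)}\rceil$$
*satisfies $\langle w_n,u\rangle\ge1-2\delta_0$ with probability $1-o(1)$.*

*Proof.* For $p\perp w$, integrating out the Gaussian coordinates orthogonal to $u$ gives
$$\mathbb E\big[\mathrm{He}_{k-1}(\langle w,\zeta\rangle)\langle p,\zeta\rangle\big]=\kappa\,a^{k-1}\langle p,u\rangle.$$
In the second case defining $Y$, the vector $V_1+V_2$ has mean $2\mu u$. Taking $p=u-aw$, we obtain
$$\mathbb E\langle Z,u\rangle=(1-a^2)\big(\rho^3|\kappa|a^{k-1}+2\mu\rho\sqrt q\big).$$

The carrier cancels in both cases. Gaussian moment bounds and (2) therefore give
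$$\mathbb E\langle Z,u\rangle^2\le C,\qquad\mathbb E\|Z\|^2\le Cd,\qquad\mathbb E\|Z\|^4\le Cd^2/q.$$
Since $a^+=(a+\eta\langle Z,u\rangle)/\sqrt{1+\eta^2\|Z\|^2}$ and $|a^+|\le1$,
$$\big|a^+-a-\eta\langle Z,u\rangle\big|\le\tfrac12\eta^2\|Z\|^2\min\big\{1,\ |a|+\eta|\langle Z,u\rangle|\big\}.$$
This proves (7). As $\eta\le1/d$, it also bounds the conditional variance of each increment by $C\eta^2/q$.

Let $\mathcal M_j$ be the martingale part of $a_j=\langle w_j,u\rangle$. Its total variance is $O(n\eta^2/q)=O(1/(dq))=O(d^{-2/3})$. By Doob's inequality, $\max_{j\le n}|\mathcal M_j|\le d^{-1/4}$ with probability $1-o(1)$. We work on this event. Note that $d^{-1/4}=o(a_*)$, because $a_*\ge d^{-1/12}$.

Put $a_-=-d^{-1/4}$ if $a_*=q^{1/(2k-2)}$, and $a_-=a_*/2$ otherwise. For $a\in[a_-,1-\delta_0]$, the main term of (7) is at least $c\delta_0\eta\max\{a,a_*\}^{k-1}$. The two error terms are at most $Cc_1\eta\max\{a,a_*\}^{k-1}$ and $o(\eta\sqrt q)$. For small $c_1$, the drift on this interval is therefore at least
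$$c\,\delta_0\,\eta\max\{a,a_*\}^{k-1}.\tag{17}$$

While $a_j$ stays in the interval, the compensated process $a_j-\mathcal M_j$ increases. Hence $a_j\ge a_0-d^{-1/4}\ge a_-$, so $a_j$ cannot leave through the lower end.

By (17), the compensated process reaches $a_*$ within $O(1/(\eta a_*^{k-2}))$ steps. It passes from $2^ia_*$ to $2^{i+1}a_*$ within $1+O(2^{-i(k-2)}/(\eta a_*^{k-2}))$ steps. There are $O(\log d)$ such levels, and $k\ge3$ makes the sum geometric. For large $C_1$, the overlap therefore exceeds $1-\delta_0$ before step $n$.

The drift is everywhere at least $-C\eta$. During any later excursion below $1-\delta_0$, it is positive after the first step. By induction, the overlap stays above $1-\delta_0-C\eta-2d^{-1/4}\ge1-2\delta_0$. □

**Theorem 2 (Escape by online training).** *Assume (2), $d^{-1/3}\le q\le1/2$, and $\mu\le\beta\le d$. An $O(d\log d)$-bit online learner escapes on every task with probability at least $0.9$, using $O(d\min\{q^{-(k-2)/(k-1)},\beta^{2(k-2)}\})$ examples.*

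*Proof.* **Capture.** Average $Cd$ aligned vectors $V$. With probability at least $0.99$, the average is within $\mu/10$ of $\mu u+\beta e$. Its normalization $w_0$ then satisfies
$$\langle w_0,u\rangle\ge\mu/(2\beta),\qquad\langle w_0,e\rangle\ge1/2.\tag{18}$$

**Amplification.** Apply Lemma 3 with $\underline a=\mu/(2\beta)$. Within the stated number of examples, it produces $w$ with $\|w-u\|\le2\sqrt{\delta_0}$.

**Calibration.** Collect $C/\delta_0$ fresh examples from each group, which takes $O(1/q)$ examples with probability at least $0.99$. Let $\hat s$ be half the aligned mean of $V$ minus half the conflict mean. By Chebyshev's inequality, with probability at least $0.99$, the projections of $\hat s-\beta e$ on $w$ and on $w_0$ have magnitude at most $\sqrt{\delta_0}$. Output the linear classifier
$$\hat w=w-\frac{\langle w,\hat s\rangle}{\langle w_0,\hat s\rangle}\,w_0.$$

By (18), the coefficient of $w_0$ is $O(\sqrt{\delta_0})$, so $\|\hat w-u\|\le C\sqrt{\delta_0}$. Since $\langle\hat w,\hat s\rangle=0$, also $\beta|\langle\hat w,e\rangle|\le C\sqrt{\delta_0}$. In each group, the margin $\langle\hat w,V\rangle$ is thus within $C\sqrt{\delta_0}$ of $\mu+\xi$ in $L^2$. The variable $\xi$ has a bounded density, and $\Pr(\mu+\xi\le0)\le1/5$. A sufficiently small constant $\delta_0$ gives escape.

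**Memory.** The learner stores a constant number of vectors and scalars. With probability $1-o(1)$, all entries are bounded by a fixed power of $d$. Round them to precision $d^{-10}$. This changes each overlap increment by $O(d^{-9})$, which is negligible beside (17). Its effect on the averages is also negligible. The state has $O(d\log d)$ bits. □

**Remark.** Cue labels are unnecessary when $\beta\ge C\sqrt{\log d}$ and $q\le c$. Averaging the first $Cd$ vectors regardless of group still gives (18). Gaussian tails and (2) then give $\operatorname{sign}\langle w_0,V\rangle=b$ for all later examples, with probability $1-o(1)$.

**Theorem 3 (Optimal escape time).** *For the task (1), under (2) and (3), Eq. 4 holds.*

*Proof.* Condition (3) implies $q\ge d^{-1/3}$, so Theorem 2 gives the upper bound.

For the lower bound, take $t=\max\{q^{1/(k-1)},\mu^2/\beta^2\}$. Then $d^{-1/6}\le t\le c$ and $q+Sd^{-4/3}\le2t^{k-1}$. Theorem 1 bounds the escape probability on some task by $CNt^{k-2}/d+Cd^{-1/6}$. This is below $2/3$ unless $N\ge c\,d\,t^{-(k-2)}$. □

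### B.5 Reweighted and Unrestricted Learners

**Proposition 1 (Reweighted linear training).** *Assume (2), $q\ge d^{-1/3}$, $\beta\ge C\sqrt{\log d}$, and $N=o(d/(q\log d))$. With probability $1-o(1)$, every $w=\sum_i\alpha_iy_ix_i$ with nonnegative coefficients, not all zero, has error at least $1/2-o(1)$ on one of the two groups.*

*Proof.* Normalize $\sum_i\alpha_i=1$ and put $h=C\sqrt{\log d}$. Let $m$ be the number of conflict examples. Let $G_i$ be the projection of $V_i$ onto $\{u,e\}^\perp$, and let $G_*$ be the sum of $G_i$ over conflict examples.

Markov's inequality, Gaussian tails, and a union bound over $N\le d^{4/3}$ examples show that, with probability $1-o(1)$, we have $m=o(d/\log d)$ and, for all $i$,
$$|\mu+\xi_i|\le h,\qquad|\langle\varepsilon_i,e\rangle|\le h,\qquad\|G_*\|\le2\sqrt{md},$$
$$\langle G_i,G_*\rangle\ge\tfrac d2\,\mathbf 1_{\{b_i=-1\}}-h\sqrt{md}.$$
In particular, $|\langle w,u\rangle|\le h$. Let $w_\perp$ be the projection of $w$ onto $u^\perp$. The test margin in group $b$ is
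$$\langle w,u\rangle(\mu+\xi)+b\beta\langle w,e\rangle+\|w_\perp\|\,g_0,$$
with $g_0$ an independent standard Gaussian.

If conflict examples have total weight at most $1/4$, then $\beta\langle w,e\rangle\ge\beta^2/2-\beta h\ge4h^2$, taking $\beta\ge4h$. The conflict error is then at least $1/2-o(1)$.

Otherwise, $\langle w,G_*\rangle\ge d/8-h\sqrt{md}\ge d/16$. Thus $\|w_\perp\|\ge\sqrt{d/m}/32$, so $\|w_\perp\|/h\to\infty$. A group with $b\langle w,e\rangle\le0$ then has error at least $1/2-o(1)$. □

**Proposition 2 (Unlimited memory and computation).** *Under the assumptions of Theorem 2, an unrestricted learner escapes with probability at least $0.9$ using $O(d)$ examples.*

*Proof.* For an aligned triple, $\langle u,\zeta\rangle$ is not standard Gaussian. Choose a frequency $r$ at which their characteristic functions differ. For a unit vector $w$, the quantity
$$\big|\mathbb Ee^{ir\langle w,\zeta\rangle}-e^{-r^2/2}\big|$$
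is a continuous function of $\langle w,u\rangle$ that does not depend on $d$. It vanishes at $0$ and is positive at $1$.

A net of the sphere with small constant mesh has $e^{O(d)}$ points. By Hoeffding's inequality, $O(d)$ aligned triples estimate this quantity uniformly over the net to any fixed accuracy, with probability $1-o(1)$. The empirical maximizer therefore has $|\langle w,u\rangle|\ge c$.

A constant number of fresh sums $V_1+V_2$, with one example from each group, determines the sign of this overlap with probability at least $0.99$. Apply Lemma 3 with constant $\underline a$. Then calibrate as in Theorem 2, using a fresh aligned mean that satisfies (18). The total is $O(d+1/q)=O(d)$ examples. □
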